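\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{Multivariate risk aversion from one first order condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Charpentier, Galichon and Henry \cite{CGH}: a preference functional on distributions on $\mathbb R^d$ with finite mean, which has a local utility function at each of them, is averse to mean preserving increases in risk if and only if these functions are concave, and if and only if it never falls when a branch of a compound lottery is replaced by its mean. The proof uses Jensen's inequality and one first order condition for a minimum on $[0,1]$. It calls on no approximation by fusions, no martingale representation and no mean value theorem. It also dispenses with the original assumption of continuity under convergence in distribution, which on this domain forces a risk averse functional to be constant.\\

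\noindent\textbf{MSC class}: 91B16, 60E15
\end{abstract}

\maketitle

\section*{Introduction}
An expected utility maximizer dislikes risk exactly when her utility function is concave. Machina showed in \cite{Machina} that the criterion survives the loss of the independence axiom, provided preferences are smooth and the utility function is replaced by the derivatives of the preference functional, known as \emph{local utility functions}. Charpentier, Galichon and Henry establish the multivariate version in Theorem~1 of \cite{CGH}. The substantial part is the passage from concavity, a condition on derivatives, to risk aversion, a comparison of distant prospects. They make it in two stages. They first differentiate along a mixture to show that replacing a branch of a compound lottery by its mean does no harm. They then reach arbitrary reductions in risk through continuity and the theorem of Elton and Hill \cite{EH} on approximation by fusions.

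A shorter route can be drawn from other work. Cerreia-Vioglio, Maccheroni and Marinacci \cite{CMM} use the set of local utilities to characterize consistency with integral stochastic orders. Liu and Pag\`es obtain monotonicity in the convex order from convexity of the derivative in Proposition~2.2 of \cite{LP}, assuming that the derivative is jointly continuous with quadratic growth. The closest work to ours is that of Cerreia-Vioglio, Maccheroni, Marinacci, Montrucchio and Stanca \cite{CMMMS}, whose Lemma~17 and Theorem~18 need no such regularity. They compute the right and left derivatives of the functional along a segment, show that the two agree, and apply the mean value theorem. Used on the segment between a prospect and a riskier one, this gives the simplest earlier route we know from concavity to risk aversion.

We keep the segment and dispense with this calculus. We select one prospect on the segment by minimization and write the first order condition at that prospect, in one direction. The condition is already the required inequality. The function minimized is the familiar auxiliary function from the proof of the mean value theorem, and its one-sided use is classical in the theory of Dini derivatives. Our contribution is the economy obtained by applying it directly to the definition of local utility. The two easy implications of the theorem are proved essentially as in \cite{CGH}.

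Section~\ref{sec:lu} recalls the framework and Section~\ref{sec:main} contains the theorem and its whole proof. Section~\ref{sec:role}, on which the proof does not depend, compares it with earlier ones and explains why the continuity assumption is best left out.

\subsection*{Notation and basic definitions}
Let $\mathcal P$ be the set of probability distributions on $\mathbb R^d$ with finite mean, whose elements we call prospects. We write $\mu_F$ for the mean of $F$, $\delta_x$ for the point mass at $x$ and $\|x\|$ for the Euclidean norm. A concave function $f:\mathbb R^d\to\mathbb R$ lies below an affine one, so $\int f\,dF$ is defined in $[-\infty,\infty)$ for every prospect $F$.

\section{Local utility}\label{sec:lu}
Preferences are represented by a functional $\Phi:\mathcal P\to\mathbb R$. The only requirement is G\^ateaux differentiability along mixtures, as in part (2) of Assumption~1 of \cite{CGH}.

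\begin{assumption}[Local utility]\label{ass:lu}
To each $F\in\mathcal P$ corresponds a function $U_\Phi(\cdot\,;F):\mathbb R^d\to\mathbb R$ such that, for all $G\in\mathcal P$,
\begin{equation}\label{eq:lu}
\lim_{s\downarrow0}\frac{\Phi((1-s)F+sG)-\Phi(F)}{s}=\int U_\Phi(\cdot\,;F)\,d(G-F),
\end{equation}
both sides being finite.
\end{assumption}

The right side is a difference of two finite integrals.\footnote{Reading it as an integral against the signed measure $G-F$ changes nothing. The inequality $F\leq|\delta_0-F|+\delta_0$ then makes $U_\Phi(\cdot\,;F)$ integrable under $F$, and $G\leq|G-F|+F$ makes it integrable under $G$.} Part (1) of the assumption in \cite{CGH} asks in addition that $\Phi$ be continuous under weak convergence. We do not impose it, so the theorem below contains theirs.

\section{Concavity and aversion to increases in risk}\label{sec:main}
Riskiness is compared through the multivariate form of the order of Rothschild and Stiglitz \cite{RS}.

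\begin{definition}[Mean preserving increase in risk]\label{def:mpir}
For $F,G\in\mathcal P$, we say that $G$ is a mean preserving increase in risk (MPIR) of $F$ when $\int f\,dG\leq\int f\,dF$ for every concave $f:\mathbb R^d\to\mathbb R$.
\end{definition}

\begin{theorem}[Risk aversion and local utility]\label{thm:main}
Under Assumption~\ref{ass:lu}, the three conditions below are equivalent.
\begin{itemize}
\item[(i)] $\Phi(F)\geq\Phi(G)$ whenever $G$ is an MPIR of $F$.
\item[(ii)] $U_\Phi(\cdot\,;F)$ is concave for every $F\in\mathcal P$.
\item[(iii)] $\Phi(\alpha F+(1-\alpha)\delta_{\mu_{F^*}})\geq\Phi(\alpha F+(1-\alpha)F^*)$ for all $F,F^*\in\mathcal P$ and all $\alpha\in[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) $\Rightarrow$ (iii): By Jensen's inequality, $\alpha F+(1-\alpha)F^*$ is an MPIR of $\alpha F+(1-\alpha)\delta_{\mu_{F^*}}$.

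\smallskip
(iii) $\Rightarrow$ (ii): In (iii), subtract $\Phi(F)$, divide by $1-\alpha$ and let $\alpha\uparrow1$. By \eqref{eq:lu}, $U_\Phi(\mu_{F^*};F)\geq\int U_\Phi(\cdot\,;F)\,dF^*$. For two-point distributions $F^*$, this is the definition of concavity.

\smallskip
(ii) $\Rightarrow$ (i): Let $G$ be an MPIR of $F$. Put $c=\Phi(G)-\Phi(F)$ and $H_t=tF+(1-t)G$. The function $t\mapsto\Phi(H_t)+ct$ is continuous on $[0,1]$, because $\Phi$ has finite derivatives at each $H_t$ towards $F$ and towards $G$. It equals $\Phi(G)$ at both ends, so it attains its minimum at some $t>0$. Since $(1-s)H_t+sG=H_{t-st}$, minimality gives
\[
cst\leq\Phi((1-s)H_t+sG)-\Phi(H_t)\qquad\text{for }0<s\leq1.
\]
Divide by $s$ and let $s\downarrow0$. By \eqref{eq:lu} and the concavity of $U_\Phi(\cdot\,;H_t)$,
\begin{equation}\label{eq:foc}
ct\leq\int U_\Phi(\cdot\,;H_t)\,d(G-H_t)=t\int U_\Phi(\cdot\,;H_t)\,d(G-F)\leq0.
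\end{equation}
Hence $c\leq0$.
\end{proof}

\begin{remark}\label{rem:mart}
In \cite{CGH}, an MPIR is also described by the existence of random vectors $X$ and $Y$ with distributions $F$ and $G$ and $\mathbb E[Y|X]=X$. The two descriptions agree by a theorem of Strassen \cite{Strassen}, but that theorem is not needed whichever is taken as the definition. A martingale pair satisfies Definition~\ref{def:mpir} by the conditional Jensen inequality, which is all that \eqref{eq:foc} uses. The pair in the first step has an explicit martingale coupling: with probability $\alpha$, draw $X=Y$ from $F$, and otherwise set $X=\mu_{F^*}$ and draw $Y$ from $F^*$.
\end{remark}

\section{The role of differentiability and continuity}\label{sec:role}

\subsection{Relation to other proofs}
Compared with \cite{CGH}, the proof above has no separate implication from (iii) to (i), so that fusions, the Elton--Hill theorem and the passage to a weak limit all disappear. The route through \cite{CMMMS} has four steps: a formula for the right derivative of $t\mapsto\Phi(H_t)$, a formula for its left derivative, the equality of the two, and the mean value theorem, which itself rests on the existence of an extremum and on first order conditions from both sides. These steps give an equality, where risk aversion only asks for an inequality. Our proof keeps the extremum and replaces the rest with \eqref{eq:foc}. The derivative of $t\mapsto\Phi(H_t)$ is never computed, the minimizer need not be interior, and no monotonicity theorem for one-sided derivatives is invoked in place of the mean value theorem.

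Some step like the choice of a minimizer has to remain, because Theorem~\ref{thm:main} contains the fact that a differentiable function $g:\mathbb R\to\mathbb R$ with $g'\leq0$ is nonincreasing on $[0,\infty)$. Indeed, $\Phi(F)=g(\int\|y\|\,dF(y))$ has the concave local utilities $x\mapsto g'(\int\|y\|\,dF(y))\,\|x\|$. For a unit vector $e$ and $0\leq a\leq b$, the prospect $\frac12(\delta_{be}+\delta_{-be})$ is an MPIR of $\frac12(\delta_{ae}+\delta_{-ae})$, since an even concave function on the line is nonincreasing on $[0,\infty)$. Condition (i) then reads $g(a)\geq g(b)$.

\subsection{Risk aversion and weak continuity}
The fusion argument of \cite{CGH} yields one fact beyond the statement of the theorem: (i) and (iii) are equivalent for weakly continuous functionals, whether differentiable or not. This too has a short proof, which shows how restrictive weak continuity is when outcomes range over all of $\mathbb R^d$. Zimper and Assa \cite{ZA} find a conflict of the same kind between global risk aversion and semicontinuity in measure.

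\begin{proposition}[Weakly continuous functionals]\label{prop:weak}
Let $\Phi:\mathcal P\to\mathbb R$ be continuous under convergence in distribution. Then each of (i) and (iii) holds if and only if $\Phi$ is constant.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
A constant functional satisfies (i), and (i) implies (iii) by Jensen's inequality as before. Assume (iii) and fix $x,y\in\mathbb R^d$. The prospect $F^*=(1-\varepsilon)\delta_y+\varepsilon\delta_{y+(x-y)/\varepsilon}$ has mean $x$ and converges in distribution to $\delta_y$ as $\varepsilon\downarrow0$. Hence, for all $F\in\mathcal P$ and $\alpha\in[0,1]$,
\[
\Phi(\alpha F+(1-\alpha)\delta_x)\geq\Phi(\alpha F+(1-\alpha)\delta_y),
\]
and equality follows on exchanging $x$ and $y$. The atoms of a finitely supported prospect can therefore be moved to the origin, one at a time, without changing $\Phi$. Such prospects are weakly dense in $\mathcal P$, so $\Phi$ equals $\Phi(\delta_0)$ everywhere.
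\end{proof}

Without weak continuity, Theorem~\ref{thm:main} covers nonconstant risk averse functionals. For instance, for $p\in\mathbb R^d$, the mean--Gini functional
\[
\Phi(F)=p\cdot\mu_F-\iint\|x-y\|\,dF(x)\,dF(y)
\]
satisfies Assumption~\ref{ass:lu} with $U_\Phi(x;F)=p\cdot x-2\int\|x-y\|\,dF(y)$, which is concave in $x$.

\section*{Conclusion}
For functionals with a local utility at every prospect with finite mean, the characterization of multivariate risk aversion in \cite{CGH} follows from Jensen's inequality and the existence of a minimum on the unit interval. Each comparison between a prospect and a riskier one is settled by a single local utility function, taken at a mixture of the two. Neither the structure theory of increases in risk nor a topology on prospects is required.

\end{document}
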